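# Limits of P2P Streaming Trees with Slow Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sengupta et al. define the capacity of a peer-to-peer (P2P) streaming session by packing multicast trees under uplink constraints. On a general overlay with helpers, they approximate it to a polylogarithmic factor. We ask how much more accurately this capacity can be computed, and by how much network coding can exceed it. We treat one session on a symmetric overlay with helpers and no degree bounds. Both answers are governed by a bound $\rho$ on the ratio of the source's uplink to the slowest receiver's uplink.**

**For large fixed $\rho$, the best polynomial-time approximation factor is $\ln\rho\pm O(\ln\ln\rho)$ unless P = NP. The largest coding gain is $\Theta(\sqrt\rho)$. If no helper can download more than $D\ge1$ times its uplink capacity, the tree capacity is unchanged, but the largest gain becomes $\Theta(\min\{\sqrt\rho,(D\rho)^{1/3}\})$. The upper bounds hold for any number of receivers and helpers. The examples attaining the coding bounds use exponentially many helpers with very small uplinks.**

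## I. Introduction

Take an overlay in which every node has a limited uplink, and in which a source must deliver one stream to a set of receivers with the aid of helpers. The stream is split among multicast trees so as to maximize its rate. How closely can an efficient algorithm approach this rate, and how much is lost by using trees at all?

These questions arise from the work of Sengupta, Liu, Chen, Chiang, Li and Chou [13]. Their Formulation 6 has one session, a general graph, helpers, and no degree bound. They approximate its capacity within $O(\ln|R|\ln^3|V|)$, where $R$ is the set of receivers and $V$ the set of nodes. They also point out that their capacity is not defined in Shannon's sense, and they assume that only uplinks are bottlenecks.

Much of the difficulty comes from receivers that are too slow to relay the stream. We say that an overlay has *spread at most $\rho$*, where $\rho\ge1$, if the source's uplink is at most $\rho$ times that of every receiver. Spread need not grow with the system: in the streaming rate experiments of [13], it is at most 12 while the network grows to 10,000 nodes.

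In this paper, we give two lower bounds in terms of $\rho$, each with a matching upper bound. The first locates the threshold of efficient approximation at $\ln\rho$, including the leading constant. The second shows that coding can multiply the streaming rate by order $\sqrt\rho$. It also shows that ignoring helper downlinks, which is harmless for trees, changes the exponent of this gain from $1/3$ to $1/2$.

Earlier approximation guarantees for this formulation grow with the network. The inner loop of [13] solves a group Steiner tree problem. The recent algorithms of Hajiaghayi and Yun [10] and Belgi and Nutov [3] bring the factor for that problem down to $O(\log^2|R|)$, and the exponent is conditionally optimal [11]. Our hardness result is a reduction from Trevisan's theorem on set cover [14]. Our algorithm is in the spirit of Zelikovsky's relative greedy method [16].

Coding gives no gain without helpers [7] or in a full mesh [5]. It gains at most a factor of two when capacities lie on undirected links [12]. Yin et al. [15] bound the gain in terms of the imbalance between the capacities of opposite links. In directed networks, Agarwal and Charikar [1] identify the gain with an integrality gap, and the graphs of Zosin and Khuller [17] give a gain of $\Omega(\sqrt{|R|})$ [4]. Our example for unlimited downlinks adapts the idea of [17] to overlays where every link works in both directions and receivers relay. The example for bounded downlinks needs a different construction.

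Section II gives the model. Section III treats computation, Section IV treats coding, and Section V concludes. The theorems are proved in the appendices.

| Symbol | Meaning |
|---|---|
| $s,R,H$ | Source, receivers, helpers |
| $C(v)$ | Uplink capacity of node $v$ |
| $\rho$ | Bound on $C(s)/C(i)$ over $i\in R$ |
| $D$ | Ratio of downlink to uplink capacity at helpers |
| $m_{v,t}$ | Number of children of $v$ in tree $t$ |
| $p(v),Q(t,p)$ | Price of a node, and of a tree |
| $r_T,r_D$ | Tree capacity, coding capacity |

Table I: Notation.

## II. Streaming Model and Two Capacities

The overlay is a connected graph on $V=\{s\}\cup R\cup H$, with $R\neq\emptyset$ and uplinks $C(v)>0$. As in [13, Sec. V-C], the neighbor relation is symmetric, so each edge provides two arcs. Trees are directed away from their roots. A *multicast tree* is rooted at $s$ and contains $R$. The *tree capacity*, called P2P streaming capacity in [13], is

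$$r_T=\max\Big\{\sum_t y_t:\ y\ge0,\ \sum_t m_{v,t}y_t\le C(v)\ \ \forall v\Big\},$$

where $t$ ranges over multicast trees.

Given node prices $p\ge0$, an arc costs the price of its tail, and a tree costs $Q(t,p)=\sum_v m_{v,t}p(v)$. Write $p(A)=\sum_{v\in A}p(v)$ and $p\cdot C=\sum_vp(v)C(v)$. Linear programming duality gives

$$r_T=\min_p\frac{p\cdot C}{\min_tQ(t,p)},\tag{1}$$

over prices for which the denominator is positive. Moving the root of a tree from $v$ to another of its nodes $z$ changes its price by $p(z)-p(v)$.

For $D\in[1,\infty]$, the *coding capacity* $r_D$ is the largest $r$ for which there are arc rates $x\ge0$ such that:

1) every node $v$ uploads at most $C(v)$;
2) every helper $v$ downloads at most $D\,C(v)$;
3) for each receiver separately, $x$ supports a flow of value $r$ from $s$ to that receiver.

By the multicast theorem of Ahlswede et al. [2], condition 3) says that links with rates $x$ have multicast capacity at least $r$ under coding. The uplink-only model of [13] is $D=\infty$.

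In a tree without helper leaves, each helper uploads at least as much as it downloads. Thus condition 2) never restricts tree packing, and $r_T\le r_1\le r_D\le C(s)$.

## III. Computing the Tree Capacity

An algorithm has *factor $\alpha$* if it returns a number between $r_T/\alpha$ and $r_T$. Input capacities are rational.

### A. Hard Overlays

A group of helpers with limited uplinks can act as a budget in a set cover problem. Receivers can evade this budget by relaying. The evasion is negligible when the sets are somewhat smaller than $\rho$, which leads to the following bound, proved in Appendix A.

**Theorem 1.** *There is a constant $c$ such that, for every sufficiently large integer $\rho$, no polynomial-time algorithm has factor $\ln\rho-c\ln\ln\rho$ on overlays of spread at most $\rho$, unless P = NP. This holds even if every uplink belongs to $\{1,\rho/2,\rho\}$.*

### B. Algorithm and Performance

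We keep the primal-dual outer loop of [8], [13] and replace its tree module. The new module reaches receivers in batches, feeding each batch from its cheapest member or from the source. It then connects the batch roots to $s$.

Let $\rho$ be an integer, and let $A$ be the set of receivers not yet in a batch. A *candidate* $(t,J)$ consists of a set $J\subseteq A$ with $1\le|J|\le2\rho$ and a tree $t$ containing $J$. Its root must be $s$ or, provided that $|J|\ge\rho$, a cheapest member of $J$.

```
Tree Module: General Graph with Helpers, Spread at Most ρ

A ← R, Z ← ∅, F ← ∅
repeat
    Connect s to Z ∪ A using Lemma 5
    Record a multicast tree in the union of these arcs and F
    if A = ∅, return the cheapest recorded tree
    Choose a candidate (t, J) minimizing Q(t,p)/p(J)
    Add the arcs of t to F; add its root to Z unless it is s
    A ← A − J
```

Fig. 1. The tree module, for positive prices.

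The analysis in Appendices B and C gives the matching guarantee.

**Theorem 2.** *For every integer $\rho\ge1$, there is a deterministic algorithm that, on overlays of spread at most $\rho$, constructs a feasible set of multicast trees with total rate at least $r_T/(\ln\rho+9)$. Its running time is $|V|^{O(\rho)}$ times a polynomial in the input length.*

## IV. Exceeding the Tree Capacity

Both of our examples start from a graph on $n$ *states*, in which each state *serves* some of $k$ receivers. For each state $y$, create two helpers: a *mixer* $u_y$ and a *spreader* $w_y$. For an integer parameter $\ell$, the overlay edges and coding rates are as follows. Reverse arcs have coding rate zero, but trees may use them.

| Arc | Present for | Coding rate |
|---|---|---|
| $s\to u_y$ | every $y$ | $1/n$ |
| $u_y\to w_y$ | every $y$ | $\ell/n$ |
| $w_y\to u_{y'}$ | adjacent states $y,y'$ | $\ell/n$ |
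| $w_y\to i$ | $y$ serving receiver $i$ | $\ell/n$ |

Table II: The overlay of a state graph.

Set $C(s)=1$ and $C(i)=1/k$ for receivers, so the spread is $k$. Each spreader gets the uplink that these rates require, plus $\ell/n$. Mixer uplinks are specified below. We use two properties.

**Flow property.** A *route* for receiver $i$ is a path of states ending at a state that serves $i$. Suppose $i$ has $n'$ routes with distinct starting states, and no state lies on more than $\ell$ of them. Sending $1/n$ through the mixers and spreaders of each route gives a flow of value $n'/n$ within the rates of Table II.

**Tree property.** Take a multicast tree without helper leaves, and delete $s$ and $R$. Each remaining component was entered by an arc from $s$ or a receiver. Suppose $e$ arcs leave the mixers of a component. It has at most $e$ mixers. It has at most $e+1$ spreaders, since each one other than the component's root has a mixer as parent. Its states therefore form a connected set of size at most $2e+1$. Every receiver is served by a state of some component.

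### A. Helpers without Downlink Bound

Let the states be $\{1,\dots,\ell\}^\ell$, adjacent when they differ in one coordinate. There are $k=\ell^2$ receivers $(j,i)$, and $y$ serves $(j,i)$ if $y_j=i$. Give mixers uplink $\ell/n$.

Setting coordinate $j$ to $i$ defines a route from every state, and each state lies on at most $\ell$ of these routes. Hence $r_\infty=1$.

Now put price $\ell$ on $s$ and the receivers, price 2 on mixers, and price 0 on spreaders. A connected set of at most $2e+1$ states serves at most $\ell+2e$ receivers. By the tree property, every multicast tree costs at least $\ell^2$. Since $p\cdot C=4\ell$, equation (1) gives $r_T\le4/\ell$. The gain at spread $\rho=\ell^2$ is at least $\sqrt\rho/4$.

### B. Helpers with Downlink Bound

The mixers above collect traffic from many neighbors. With bounded downlinks, we need a state graph of small degree.

Each state will record a position on a cycle for every receiver. The route for a receiver moves its position steadily toward zero, while the other positions move randomly. A small connected set contains too few choices to steer many positions to zero together. A product of such graphs interpolates between bounded and unlimited downlinks. Define

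$$g(\rho,D)=\min\{\sqrt\rho,\ (D\rho)^{1/3}\}.$$

Appendix D carries out the construction.

**Theorem 3.** *For all $\rho\ge1$ and $D\in[1,\infty]$, there is an overlay of spread at most $\rho$ with*

$$r_D\ge\frac{g(\rho,D)}{7000}\,r_T.$$

*It has at most $\rho$ receivers and $2^{O(\rho\log 2\rho)}$ helpers.*

### C. A Matching Upper Bound

Adding more receivers or helpers cannot increase the order of the gain. To show this, we offer prizes at a random subset of the receivers and study the most profitable tree rooted at each node. If no cheap batch exists, the marginal values of the prizes force the coded flows to exceed the available capacity. The proof is in Appendix E.

**Theorem 4.** *Let $\rho\ge1$ and $D\in[1,\infty]$. If every receiver has uplink at least $r_D/\rho$, and in particular if the spread is at most $\rho$, then*

$$r_D\le110\,g(\rho,D)\,r_T.$$

Suppose the smallest receiver uplink $C_{\min}$ is at most $r_\infty$. Theorem 4 then gives $r_T\ge\sqrt{r_\infty C_{\min}}/110$. Trees always achieve a constant fraction of this geometric mean, and Section IV-A shows that no more can be guaranteed.

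### D. Summary

| Quantity at spread at most $\rho$ | Worst-case value | Theorems |
|---|---|---|
| Best polynomial-time factor (large fixed $\rho$, P ≠ NP) | $\ln\rho\pm O(\ln\ln\rho)$ | 1, 2 |
| Coding gain, $1\le D\le\sqrt\rho$ | $\Theta((D\rho)^{1/3})$ | 3, 4 |
| Coding gain, $D\ge\sqrt\rho$ | $\Theta(\sqrt\rho)$ | 3, 4 |

Table III: Results for one session on a symmetric overlay with helpers and no degree bounds.

## V. Conclusion

On symmetric overlays with helpers and no degree bounds, the spread limits both the difficulty of computing the tree capacity and the rate that trees give up. The first loss is logarithmic in the spread. The second is polynomial, with an exponent set by the helpers' downlinks. We have not optimized the constants. Our coding examples have helpers far slower than their receivers, and we leave open the largest gain when all uplinks lie within a factor $\rho$ of one another.

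## Appendix

### A. Proof of hardness

We use Trevisan's theorem [14]: there is a constant $c_0$ such that, for all large $B$, it is NP-hard to approximate the minimum size of a set cover within $\ln B-c_0\ln\ln B$ when all sets have size at most $B$.

**Proof of Theorem 1:** Put $B=\lfloor\rho/(2\ln^2\rho)\rfloor$. Take such an instance, with $N$ elements, nonempty sets, and optimum $K^*$. Note that $N\le BK^*$. For each $K\in\{1,\dots,N\}$, build the following overlay.

- The source has uplink $\rho/2$. It is adjacent to the first node of a path of $K$ helpers, each with uplink $\rho$.
- Each node of that path is adjacent to its own *hub*, a helper with uplink $\rho/2$.
- Each set $S$ has a path of helpers $(S,e)$, $e\in S$, each with uplink $\rho$. The first node of this path is adjacent to every hub.
- Each element $e$ is a receiver with uplink 1, adjacent to all nodes $(S,e)$.

If $K\ge K^*$, assign the sets of an optimal cover to distinct hubs. This gives a multicast tree in which $s$ and the hubs have at most one child, other helpers have at most two, and receivers have none. Hence $r_T\ge\rho/2$.

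For any $K$, the sets whose paths meet a multicast tree form a cover. Each such path is entered from a hub or a receiver. Putting price 1 on hubs and receivers, and 0 elsewhere, equation (1) gives

$$r_T\le\frac{K\rho/2+N}{K^*}\le\frac\rho2\Big(\frac K{K^*}+\frac1{\ln^2\rho}\Big).$$

Suppose an algorithm has factor $\alpha\le\ln\rho$. Let $K$ be the least value for which it returns at least $\rho/(2\alpha)$. Then $K\le K^*$. For $\ln\rho\ge2$, the last display gives

$$K^*\le\frac{\alpha K}{1-1/\ln\rho}\le(\alpha+2)K.$$

Unless P = NP, it follows that $\alpha+2\ge\ln B-c_0\ln\ln B=\ln\rho-O(\ln\ln\rho)$. ■

### B. Connecting a set of receivers

Both upper bounds use the following version of the classical moat argument (see [9]).

**Lemma 5.** *Suppose arc rates $x$ support a unit flow to every receiver, and $\sum_{(v,u)}p(v)x_{vu}\le W$. For any $Z\subseteq R$, one can find a tree rooted at $s$ that contains $Z$ and costs at most $2(W+p(Z))$. This takes polynomial time and does not require knowing $x$.*

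*Proof:* Let $\omega(u,v)$ be the least total price of the nodes on a path from $u$ to $v$, counting both ends, with $\omega(u,u)=p(u)$. On $Z'=Z\cup\{s\}$, define

$$\tau(z,z')=\min_{u\in V}\max\{\omega(u,z),\omega(u,z')\}.$$

Then $\omega(z,z')\le2\tau(z,z')$. Take a minimum spanning tree for $\tau$, orient it away from $s$, and replace its edges by cheapest paths. It suffices to bound its $\tau$-weight by $W+p(Z)$.

That weight equals $\int_0^\infty\nu(\theta)\,d\theta$, where $\nu(\theta)$ counts the components not containing $s$ in the graph on $Z'$ with edges $\{\tau\le\theta\}$. For each component $K$, let $U_K=\{u:\omega(u,K)\le\theta\}$. These sets are pairwise disjoint. If $s\notin K$, then $s\notin U_K$, since $\tau(s,z)\le\omega(s,z)$.

Consider a component counted by $\nu(\theta)$. If $U_K$ is empty, all members of $K$ have price above $\theta$. Such components contribute at most $p(Z)$ to the integral.

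Otherwise $U_K$ contains a receiver of $K$, so the arcs entering it have total rate at least 1. For an entering arc $(v,u)$, disjointness gives

$$\omega(u,Z')=\omega(u,K)\le\theta<\omega(v,K)\le\omega(u,Z')+p(v).$$

The arc enters at most one set for each $\theta$, and only for $\theta$ in an interval of length $p(v)$. These components therefore contribute at most $W$. ■

### C. Correctness and complexity of the algorithm

We first analyze the tree module and then the outer loop.

**Lemma 6.** *For positive prices $p$, let $W=p\cdot C/r_T$. The module in Fig. 1 returns a tree of price at most $(\ln\rho+8)W$.*

*Proof:* By (1), some multicast tree $t^*$ costs at most $W$. Its arcs satisfy the hypothesis of Lemma 5. Also $p(R)\le\rho W$, because $C(i)\ge r_T/\rho$ for each receiver.

Given a nonempty $A$, split $t^*$ as follows. While more than $2\rho$ members of $A$ are unassigned, take a lowest node $v$ whose subtree has at least $\rho$ of them. Start with $v$, and add whole child branches until at least $\rho$ unassigned members are included. There are then at most $2\rho$. Assign them to this part and remove its branches. The final part contains $s$ and at most $2\rho$ unassigned members.

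The parts are arc-disjoint. Re-root every part except the last at the cheapest member of its assigned set $J$. This adds at most $p(J)/\rho$ to its price. By averaging, some candidate satisfies

$$\frac{Q(t,p)}{p(J)}\le\frac W{p(A)}+\frac1\rho.$$

Consider the tree recorded when first $p(A)\le W$. An earlier step that lowers $p(A)$ from $a$ to $a'$ costs at most $W(a-a')/a+(a-a')/\rho$. The first terms sum to at most $W\ln\rho$ over all steps but the last, and the last contributes at most $W$. The second terms sum to at most $p(R)/\rho\le W$.

Finally, $p(Z)\le p(R)/\rho\le W$, so connecting $Z\cup A$ costs at most $6W$. ■

**Proof of Theorem 2:** For each set $J$ and permitted root, the Dreyfus–Wagner recursion [6], applied to directed trees, finds a cheapest tree in $3^{|J|}|V|^{O(1)}$ operations. Thus the module takes $|V|^{O(\rho)}$ operations.

The outer loop follows [8]. Let $\alpha=\ln\rho+8$, fix a small rational $\varepsilon>0$, and start with $p(v)=1/C(v)$. In each iteration, obtain $t$ from the module and send $y=\min_{v:m_{v,t}>0}C(v)/m_{v,t}$ on it. Multiply each $p(v)$ by $1+\varepsilon m_{v,t}y/C(v)$.

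Stop when the largest ratio $\kappa$ of load to uplink reaches $\lceil\varepsilon^{-2}\ln|V|\rceil$. Each iteration raises some node's ratio by 1, so there are $O(\varepsilon^{-2}|V|\ln|V|)$ iterations. All numbers have polynomial bit length.

By Lemma 6, an iteration multiplies $p\cdot C$ by at most $1+\varepsilon\alpha y/r_T$. Let $Y$ be the total sent. Since $1+\varepsilon z\ge(1+\varepsilon)^z$ for $z\in[0,1]$, at termination

$$(1+\varepsilon)^\kappa\le p\cdot C\le|V|\,e^{\varepsilon\alpha Y/r_T}.$$

Dividing all tree rates by $\kappa$ makes them feasible, with total rate

$$\frac Y\kappa\ge\frac{r_T}\alpha\cdot\frac{\ln(1+\varepsilon)-\varepsilon^2}\varepsilon\ge(1-2\varepsilon)\frac{r_T}\alpha.$$

Taking $\varepsilon=1/(2\rho+18)$ completes the proof. ■

### D. Construction for bounded downlinks

We define a random cubic graph, bound what its small connected sets can reach, and then take a product. Fix integers $\ell\ge d\ge1$.

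A *type* consists of a position $\phi\in\mathbb Z_\ell^\ell$ and three steps $a^1,a^2,a^3\in\{-1,0,1\}^\ell$. For each index $i$, we require $(a^1_i,a^2_i,a^3_i)$ to be a permutation of $(-1,0,1)$. Create $N=d\ell\,4^{\ell+2}$ vertices of each type.

For a color $c\in\{1,2,3\}$, let $K_c(\phi,a)$ be the class of vertices with position $\phi$ and $a^c=a$. Every class has $2^\ell N$ vertices. For each unordered pair of classes $K_c(\phi,a)$ and $K_c(\phi+a,-a)$, join the two by an independent uniform perfect matching of color $c$. When $a=0$, match within the class. This defines a cubic multigraph $\Gamma$.

We compare $\Gamma$ with an *ideal process* on the infinite cubic tree with a proper three-coloring of its edges. The root has a uniform type. If a vertex has position $\phi$ and $a^c=a$, its child along color $c$ has a uniform type among those of $K_c(\phi+a,-a)$. Different indices evolve independently in this process.

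A vertex set *meets* index $i$ if one of its vertices has $\phi_i=0$. Let $X(\sigma)$ be the largest number of indices met in the ideal process by a subtree that contains the root and has at most $\sigma$ vertices.

**Lemma 7.** *For every integer $\sigma\ge1$, we have $\mathbb E\,e^{X(\sigma)}\le\exp(63\sigma^{2/3})$.*

*Proof:* Put $\tau=8\sigma^{2/3}$ and $\theta=2\sigma^{1/3}$. Call $i$ *near* if the root's $\phi_i$ is within cyclic distance $\tau+1$ of zero. The number $X_0$ of near indices is a sum of independent indicators with mean at most $2\tau+3\le19\sigma^{2/3}$. Therefore

$$\mathbb E\,e^{2X_0}\le\exp\big(19(e^2-1)\sigma^{2/3}\big)\le\exp(122\sigma^{2/3}).$$

Let $b_1,\dots,b_m$, with $m<\sigma$, be the steps of one index along a fixed path from the root, and set $b_0=0$. The first step is uniform. Each later step $b_j$ is uniform on the two values other than $-b_{j-1}$. Thus $\xi_j=2b_j-b_{j-1}$ are martingale differences with $|\xi_j|\le2$, and $\sum\xi_j=\sum b_j+b_m$. Azuma's inequality gives

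$$\Pr\Big[\big|\textstyle\sum b_j\big|>\tau+1\Big]\le2e^{-\tau^2/(8\sigma)}=2e^{-8\sigma^{1/3}}.$$

Fix a subtree $S$ of $\sigma$ vertices containing the root. Let $Y(S)$ count the indices it meets that are not near. Such an index must start within $\sigma-1$ of zero, which has probability at most $2\sigma/\ell$. Independently, the event above must occur on one of at most $\sigma$ paths. Each index is thus counted with probability at most $(4\sigma^2/\ell)e^{-8\sigma^{1/3}}$. By independence of the indices,

$$\mathbb E\,e^{\theta Y(S)}\le\exp\big(4\sigma^2e^{-6\sigma^{1/3}}\big)\le e.$$

There are at most $9^\sigma$ such subtrees, since each is traced by a walk of length $2\sigma-2$. For $Y^*=\max_SY(S)$, we obtain $\mathbb E\,e^{\theta Y^*}\le e\,9^\sigma\le e^{4\sigma}$. As $\theta\ge2$, Jensen's inequality gives $\mathbb E\,e^{2Y^*}\le\exp(4\sigma^{2/3})$. The lemma follows from $X(\sigma)\le X_0+Y^*$ and Cauchy–Schwarz. ■

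Our state graph is the Cartesian product of independent copies $\Gamma_1,\dots,\Gamma_d$ of $\Gamma$. It has $n=(\ell^\ell6^\ell N)^d$ states and degree at most $3d$. There are $k=d\ell$ receivers $(j,i)$. State $y=(y_1,\dots,y_d)$ serves $(j,i)$ if $\phi_i(y_j)=0$.

Put $\lambda=d^{1/3}\ell^{2/3}$ and $L=105\lambda$. A state is *bad* if it belongs to a connected set of at most $\ell$ states that serves more than $L$ receivers.

**Lemma 8.** *For some choice of $\Gamma_1,\dots,\Gamma_d$, at most $n/(2\ell)$ states are bad.*

*Proof:* Choose a uniform state $y$. Explore each $\Gamma_j$ from $y_j$ to depth $\ell-1$, revealing at most $2^{\ell+1}$ vertices. To reveal a matching partner, draw uniformly from the target class, and redraw if that vertex is unavailable. As long as every first draw is a new vertex, the explorations coincide with $d$ independent ideal processes. This coupling fails with probability at most $d\,4^{\ell+1}/N=1/(4\ell)$.

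Consider a connected set of at most $\ell$ states containing $y$. Its projection to $\Gamma_j$ is connected, of some size $\sigma_j\le\ell$. Each edge of a spanning tree changes one factor, so $\sum_j\sigma_j\le d+\ell-1\le2\ell$. If the coupling succeeds, the set serves at most $\sum_jX_j(\sigma_j)$ receivers, where $X_j$ refers to the $j$-th ideal process.

Concavity gives $\sum_j\sigma_j^{2/3}\le2^{2/3}\lambda$. For a fixed size vector, Lemma 7 and Markov's inequality yield

$$\Pr\Big[\sum_jX_j(\sigma_j)>L\Big]\le e^{101\lambda-105\lambda}.$$

There are at most $\binom{2\ell}d\le(2e\ell/d)^d\le e^{2\lambda}$ size vectors, because $\ln(2ez)\le2z^{2/3}$ for $z\ge1$. The same inequality gives $e^{-2\lambda}\le1/(2e\ell)\le1/(4\ell)$. Thus $y$ is bad with probability at most $1/(2\ell)$, and the lemma follows by averaging. ■

**Proof of Theorem 3:** Take the graphs from Lemma 8 and delete the bad states. Build the overlay of Table II, keeping the original value of $n$, and give mixers uplink $4\ell/n$. A mixer downloads at most $(3d\ell+1)/n$, which is at most $d$ times its uplink. A spreader downloads no more than its uplink.

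Fix a receiver $(j,i)$. In the undeleted state graph, let $\pi$ move $y_j$ along its unique edge whose step at index $i$ is $-1$. This is a permutation of the states, since following the step $+1$ inverts it.

From each state, follow $\pi$ until $\phi_i(y_j)=0$. This takes fewer than $\ell$ moves, so each state lies on at most $\ell$ of these $n$ routes. At most $n/2$ routes contain a bad state. By the flow property, $r_D\ge1/2$ whenever $D\ge d$.

Put price 1 on $s$ and the receivers, price $4/\ell$ on mixers, and price 0 on spreaders. Then $p\cdot C\le18$. Take a multicast tree $t$, pruned of helper leaves, and a component as in the tree property. A walk around this component lists at most $4e+1$ helpers. Cut the list into at most $1+4e/\ell$ stretches of at most $\ell$ helpers each. The states of a stretch are connected and not bad, so they serve at most $L$ receivers.

The entering arc and the mixer arcs of this component cost $1+4e/\ell$. Summing over components gives $k\le L\,Q(t,p)$. By (1), $r_T\le18L/k$, so

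$$\frac{r_D}{r_T}\ge\frac k{36L}=\frac{(dk)^{1/3}}{3780}.$$

Choose $d=\lfloor\min\{D,\sqrt\rho\}\rfloor$ and $\ell=\lfloor\rho/d\rfloor\ge d$. Then $\rho/2\le k\le\rho$ and $dk\ge g(\rho,D)^3/4$. This gives the stated gain. The formula for $n$ gives the stated size. ■

### E. Proof of the upper bound on coding gain

Scale the capacities so that $r_D=1$. Fix feasible arc rates $x$ and, for each receiver $i$, a unit flow $f^i\le x$ made of simple paths. Fix positive prices $p$, and put $W=p\cdot C$. Then $\sum_{(u,v)}p(u)x_{uv}\le W$ and $p(R)\le\rho W$.

A *piece* is a tree $t$, possibly a single node, whose root $z$ belongs to $R\cup\{s\}$. Its *charge* is $Q(t,p)+p(z)$. Define the decreasing function

$$\beta(a)=\min\big\{5(W/a)^{1/2},\ 6D^{1/3}(W/a)^{2/3}\big\}.$$

**Lemma 9.** *For every nonempty $A\subseteq R$, some piece $t$ has charge at most $3\beta(p(A))\,p(V(t)\cap A)$.*

*Proof:* Write $\beta=\beta(p(A))$, and suppose there is no such piece. Single-node pieces show that $\beta<1/3$. Give receiver $i\in A$ the prize $b_i=\beta p(i)$. For $v\in V$ and $I\subseteq A$, define

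$$F(v,I)=\max_t\{b(V(t)\cap I)-Q(t,p)\},$$

over all trees rooted at $v$, including the single node. Fix a maximizer $t$, and let $J(v,I)=V(t)\cap I$. As $F\ge0$, this tree costs at most $\beta p(J(v,I))$. Three facts follow.

1) We have $|J(v,I)|<1/\beta$. Otherwise its cheapest member has price at most $\beta p(J(v,I))$. Re-rooting there gives a piece of charge at most $3\beta p(J(v,I))$.

2) For $z\in R\cup\{s\}$, we have $F(z,I)=b(I\cap\{z\})$. Indeed, a maximizer with an arc would cost at least $p(z)$, and so would be a piece of charge at most $2\beta p(J(z,I))$.

3) For neighbors $u,v$, we have $|F(u,I)-F(v,I)|\le c_{uv}:=p(u)+p(v)$. A tree rooted at $v$ can be re-rooted at $u$, or extended by the arc $(u,v)$, for at most $p(u)$. The other direction is symmetric.

Let $I$ be a uniform random subset of $A$, and define

$$h_i(v)=\frac1{b_i}\,\mathbb E\big[F(v,I\cup\{i\})-F(v,I\setminus\{i\})\big]\in[0,1].$$

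Fact 2 gives $h_i(z)=0$ for $z\in(R\cup\{s\})\setminus\{i\}$. If $u$ is adjacent to $i$, adding the arc $(u,i)$ when needed shows that $h_i(u)\ge1-p(u)/b_i$.

Removing $i$ from $I$ changes $F(v,I)$ only if $i\in J(v,I)$. Hence $h_i(v)\le2\Pr[i\in J(v,I)]$, and Fact 1 gives

$$\sum_{i\in A}h_i(v)\le2/\beta.\tag{2}$$

Let $\chi_i=1$ if $i\in I$, and $\chi_i=-1$ otherwise. These variables are orthonormal, and $\mathbb E[\chi_iF(v,I)]=b_ih_i(v)/2$. For neighbors $u,v$, Bessel's inequality and Fact 3 give

$$\sum_{i\in A}b_i^2\big(h_i(u)-h_i(v)\big)^2\le4c_{uv}^2.\tag{3}$$

Take a path of $f^i$, with $i\in A$. Let $v_0,\dots,v_m,i$ be its suffix starting at its last node in $(R\cup\{s\})\setminus\{i\}$. Then $h_i(v_0)=0$, and $v_1,\dots,v_m$ are helpers. Telescoping $h_i^2$ along the suffix yields

$$\begin{aligned}b_i&=b_i\big(1-h_i(v_m)^2\big)+b_i\sum_{j=1}^m\big(h_i(v_j)^2-h_i(v_{j-1})^2\big)\\&\le2p(v_m)+2\sum_{j=1}^mh_i(v_j)\,b_i\,|h_i(v_j)-h_i(v_{j-1})|.\end{aligned}$$

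Average over paths and sum over $i$. The final arcs are distinct for distinct receivers, so

$$\beta p(A)\le2W+2S,\qquad S:=\sum f^i_{uv}\,h_i(v)\,b_i\,|h_i(v)-h_i(u)|.\tag{4}$$

Here and in the next display, the sum is over $i\in A$ and arcs $(u,v)$ with $v\in H$. We claim that

$$M:=\sum f^i_{uv}\,h_i(v)\,c_{uv}\le4W/\beta.$$

For the part containing $p(u)$, use $f^i_{uv}\le x_{uv}$ and (2). For the part containing $p(v)$, use (2) and $\sum_uf^i_{uv}\le C(v)$, which follows from flow conservation. Each part is at most $2W/\beta$.

Applying (3) to individual terms gives $S\le2M\le8W/\beta$. For finite $D$, Cauchy–Schwarz, $h_i\le1$, and (3) also give

$$S^2\le M\sum_{(u,v):\,v\in H}4x_{uv}c_{uv}\le\frac{4W}\beta\cdot4(1+D)W\le\frac{32DW^2}\beta.$$

The second inequality uses the downlink bound. Substituting into (4), with $\beta<1/3$, we get

$$\beta p(A)\le17W/\beta\qquad\text{and}\qquad\beta p(A)\le13W\sqrt{D/\beta}.$$

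Thus $\beta^2\le17W/p(A)$ and $\beta^3\le169D(W/p(A))^2$. This makes $\beta$ strictly smaller than both terms in its definition, a contradiction. ■

**Proof of Theorem 4:** Start with $A=R$. Repeatedly take a piece from Lemma 9 and delete its receivers from $A$. Charges are positive, so every step deletes a receiver. A step lowering $p(A)$ from $a$ to $a'$ has charge at most $3\beta(a)(a-a')$. Since $\beta$ is decreasing, the total charge $\Phi$ satisfies

$$\Phi\le3\int_0^{\rho W}\beta(a)\,da\le\min\{30\sqrt\rho,\ 54(D\rho)^{1/3}\}\,W.$$

Connect the roots of the pieces to $s$ by Lemma 5. The union contains a multicast tree of price at most $2W+2\Phi\le110\,g(\rho,D)\,W$. By continuity, this bound on the smallest tree price holds for all $p\ge0$. Equation (1) now gives $r_T\ge1/(110\,g(\rho,D))$. ■
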